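\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{On inhomogeneous compositions of stochastic operators with bounded kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a continuum of agents that repeatedly average their opinions, with weights that are neither symmetric nor constant in time. Blondel, Hendrickx and Tsitsiklis asked for a convergence theory for such compositions of stochastic operators. We prove that the compositions converge in norm to an operator of finite rank whenever the kernels are uniformly bounded and uniformly cut-balanced, and the self-weights are bounded away from 0 and 1. For type-symmetric kernels, an aperiodicity condition can replace the lower bound on the self-weights. No connectivity is assumed. The result contains the convergence theorem for cut-balanced stochastic matrices, and its constants depend on the kernel bound instead of the number of agents. For equal-neighbor averaging on proximity graphs, as in Krause's model, it gives convergence whenever the degrees are bounded away from zero. For exogenously chosen graphs, convergence can fail if the degrees are allowed to vanish, however slowly.
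\end{abstract}

\section{Introduction}

Many models of opinion formation and of collective motion let each agent replace its value by a weighted average of the values of others \cite{DeGroot,Vicsek,HK,JLM}. The weights usually depend on the state of the system in a way that is hard to follow. It is therefore useful to have theorems that apply to every sequence of weights in a given class. For finitely many agents, such theorems are available. Products of stochastic matrices converge if the diagonal entries are positive, the nonzero entries are bounded below, and all interactions are reciprocal \cite{Moreau,Lorenz,BHOT}. More generally, it suffices that the diagonal entries be bounded below and that the matrices be \emph{cut-balanced}: the weight that a group gives to its complement is at least a fixed fraction of the weight that it receives in return \cite{HT,TN}.

Large populations are often described by a continuum of agents. Agent $\alpha\in I$ holds the opinion $x_t(\alpha)$, and
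\begin{equation}\label{eq:model}
x_{t+1}(\alpha)=(P_tx_t)(\alpha):=s_t(\alpha)x_t(\alpha)+\int p_t(\alpha,\beta)x_t(\beta)\,d\beta ,
\end{equation}
where the weights are nonnegative and add up to 1. Blondel, Hendrickx and Tsitsiklis \cite{BHT} studied the continuum version of Krause's model, in which $s_t=0$ and $p_t(\alpha,\cdot)$ is uniform on the agents whose opinions are within distance 1 of $x_t(\alpha)$. They concluded by proposing that a convergence theory be developed for inhomogeneous compositions $P_t\cdots P_0$ of stochastic operators, to play the role that products of stochastic matrices play for finitely many agents.

The results that we are aware of need additional structure. With symmetric weights the average opinion is preserved, and the distribution of the opinions converges \cite{CFT,BHT2,HO}. Even then individual opinions may oscillate forever, although they converge if agents with nearby opinions always interact \cite{HO}. For nonsymmetric weights, consensus has been proved for a fixed connected kernel \cite{BST}, and for time-varying kernels under scrambling conditions or under exact balance and persistent connectivity \cite{BPS}. Hendrickx and Tsitsiklis \cite{HT} discuss the extension of their theorem to a continuum, and observe that the monotone functions used in their proof seem to have no counterpart there unless the balance is exact. One cannot simply let the number $n$ of agents grow, because the constants of the finite theory deteriorate exponentially with $n$.

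In this paper, we show that the number of agents can be replaced by a bound $M$ on the normalized kernel $p_t/(1-s_t)$. Informally, each agent must spread its attention over at least a fraction $1/M$ of the population. A system of $n$ agents has this property with $M=n$. Suppose in addition that the kernels are uniformly cut-balanced, and that the self-weights are bounded away from 0 and 1. We prove that almost every opinion converges, that there are at most $M$ limiting clusters, and that $P_t\cdots P_0$ converges in operator norm. The total distance traveled by an average agent is bounded independently of the size of the population. The same conclusions hold without self-weights for type-symmetric kernels that satisfy an aperiodicity condition. In both cases the operators may change arbitrarily from one step to the next, and need not be related to the opinions.

We then examine how far this goes for the operators of Krause's model. Their compositions converge whenever the degrees are bounded away from zero, in any dimension and for any norm. Without such a bound they can diverge, even on the line. Thus we do not prove the convergence conjecture of \cite{BHT} for trajectories with vanishing degrees, and we show that it cannot follow from a theorem valid for all sequences of Krause operators.

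The absence of $n$ from our constants also has consequences for finite systems. Equal-neighbor averaging and random walks on time-varying undirected graphs can take exponential time \cite{AKL,OT}, and the polynomial bounds of \cite{OT,SZ} require a fixed stationary distribution. We show that lazy equal-neighbor averaging on connected graphs of minimum degree $\delta n$ halves the spread of the opinions in $O_\delta(n^2)$ steps, however the degrees fluctuate.

Our overall strategy is that of Touri and Nedi\'c \cite{TN}. One bounds from below an absolute probability sequence in the sense of Kolmogorov, and uses it to build convex Lyapunov functions. Their lower bound depends on $n$, and our main contribution is a multiscale argument that removes this dependence. A two-sided bound of this kind is called stability by Saloff-Coste and Z\'u\~niga \cite{SCZ}, who stress how hard it is to verify. Our second step bounds a weighted analogue of Chazelle's total 1-energy \cite{Chazelle}. It borrows the idea of rarely crossed barriers from Sonin \cite{Sonin}, and that of partial sums of sorted opinions from \cite{HT}.

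Section \ref{sec:model} introduces our assumptions, and Section \ref{sec:conv} proves the convergence results. Section \ref{sec:krause} treats equal-neighbor models. Section \ref{sec:rel} deals with finitely many agents and with continuous time, and Section \ref{sec:concl} lists some open questions.

\section{Admissible operators}\label{sec:model}

The agents are indexed by a probability space $I$, for example $[0,1]$ or a finite set. We write $|S|$ for the measure of a set $S$, $S^c$ for its complement, and $\one_S$ for its indicator function. We let $\one=\one_I$ and $\ip{x}{y}=\int x(\alpha)y(\alpha)\,d\alpha$. All sets and functions are measurable, and null sets are ignored.

A \emph{stochastic operator} $P$ acts as in \eqref{eq:model}. It is specified by a self-weight $s\geq 0$ and a kernel $p\geq 0$ such that
\[
r(\alpha):=\int p(\alpha,\beta)\,d\beta=1-s(\alpha).
\]
Its adjoint
\[
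(P^*\pi)(\beta)=s(\beta)\pi(\beta)+\int \pi(\alpha)p(\alpha,\beta)\,d\alpha
\]
preserves order and integrals. The weight given by a set $S$ to a set $S'$ is
\[
Q(S,S')=\int_{\alpha\in S}\int_{\beta\in S'}p(\alpha,\beta)\,d\beta\,d\alpha .
\]

\begin{defn}\label{def:adm}
Let $M\geq 1$ and $0<\gamma\leq 1/2$. A stochastic operator is \emph{$(M,\gamma)$-admissible} if
\begin{equation}\label{eq:bound}
r(\alpha)\geq\gamma,\qquad p(\alpha,\beta)\leq M\,r(\alpha),
\end{equation}
and at least one of the following holds:
\begin{itemize}
\item[(a)] (cut-balance and inertia) $Q(S,S^c)\geq\gamma\,Q(S^c,S)$ for every $S$, and $s\geq\gamma$;
\item[(b)] (type-symmetry and aperiodicity) $p(\alpha,\beta)\geq\gamma\,p(\beta,\alpha)$, and
\begin{equation}\label{eq:aper}
\ip{\one_S}{P\one_S}\geq\gamma|S|^2\quad\text{for every }S.
\end{equation}
\end{itemize}
\end{defn}

We omit $(M,\gamma)$ when they are clear from the context. A sequence of admissible operators may alternate between cases (a) and (b).

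Case (a) contains the setting of \cite{HT,TN} in discrete time. Indeed, let $(a_{ij})$ be an $n\times n$ stochastic matrix with $a_{ii}\geq\gamma$ that is cut-balanced with constant $\gamma$. Give $I=\{1,\dots,n\}$ the uniform measure, and set $s=\gamma$, $p(i,i)=n(a_{ii}-\gamma)$, and $p(i,j)=na_{ij}$ for $i\neq j$. This operator is $(n,\gamma)$-admissible. Case (b) is meant for models like Krause's, in which an agent of the continuum gives no weight to itself. Condition \eqref{eq:aper} then prevents two groups from simply exchanging their opinions.

\begin{prop}\label{prop:basic}
Every admissible operator satisfies \eqref{eq:aper}, and $\int p(\alpha,\beta)\,d\alpha\geq\gamma^2$ for almost every $\beta$.
\end{prop}
\begin{IEEEproof}
In case (a), $\ip{\one_S}{P\one_S}\geq\gamma|S|$, which gives \eqref{eq:aper}. The cut-balance inequality holds in both cases. Hence, for every $S$,
\[
Q(I,S)=Q(S,S)+Q(S^c,S)\geq\gamma\,Q(S,I)\geq\gamma^2|S|,
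\]
which is the second claim.
\end{IEEEproof}

\section{Convergence}\label{sec:conv}

\subsection{Persistence of influence}

The average opinion at time $t+1$ equals $\ip{\pi}{x_0}$, where $\pi=P_0^*\cdots P_t^*\one$. We can therefore view $\pi(\beta)$ as the influence of agent $\beta$. For symmetric kernels it is always 1. Otherwise it may lose a constant factor in a single step. Our first result says that these losses cannot accumulate.

\begin{thm}\label{thm:influence}
There is a constant $c=c(M,\gamma)\in(0,1]$ such that, for every $t$ and all $(M,\gamma)$-admissible operators $P_0,\dots,P_t$,
\[
c\leq P_0^*\cdots P_t^*\one\leq M/\gamma\quad\text{almost everywhere.}
\]
One can take $\ln(1/c)\leq C_\gamma M\ln(2M)$, where $C_\gamma$ depends only on $\gamma$.
\end{thm}

The proof uses a function $\varphi$ that is linear near 0, then grows logarithmically, and finally saturates. Let
\[
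\kappa=\gamma^2/2,\qquad \Phi=2\gamma^{-2},\qquad
\varphi(z)=\begin{cases}z,&0\leq z\leq 1,\\ \min\{\Phi,\,1+\kappa\ln z\},&z\geq 1.\end{cases}
\]
The function $\varphi$ is continuous and nondecreasing, and $\varphi(z)\leq z$. It equals $\Phi$ exactly when $z\geq T:=e^{(\Phi-1)/\kappa}$. We also set
\[
\Lambda=3\gamma^{-4},\qquad \epsilon=\frac{\gamma}{4M\Lambda},\qquad \Theta=\frac{T}{\gamma\epsilon}.
\]

Think of $\pi$ as a wealth that $P^*$ redistributes, and call an agent poor if $\pi<\Theta$. Suppose that the poor own very little in total. Since the kernel is bounded, no agent can receive much from them. Wealth that circulates among the poor thus lands mostly where $\varphi$ is linear, and is counted in full. Wealth that leaks to the rich is no longer counted, but the balance condition forces a return flow, which carries more. The following lemma, proved in Appendix \ref{app:step}, makes this precise.

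\begin{lem}\label{lem:step}
Let $P$ be admissible, and let $\pi\geq 0$ be bounded. If $\int_{\{\pi<\Theta\}}\varphi(\pi)\leq\epsilon$, then $\int\varphi(P^*\pi)\geq\int\varphi(\pi)$.
\end{lem}

The quantity $\int\varphi(\pi)$ can decrease when the hypothesis fails. We deal with this by applying the lemma at many scales at once.

\begin{IEEEproof}[Proof of Theorem \ref{thm:influence}]
If $0\leq\pi\leq M/\gamma$ and $\int\pi=1$, then $P^*\pi\leq(1-\gamma)M/\gamma+M=M/\gamma$. This proves the upper bound.

We next show that every bounded $\pi\geq 0$ satisfies
\begin{equation}\label{eq:min}
\int\varphi(P^*\pi)\geq\min\Big\{\int\varphi(\pi),\ \Phi\,|\{\pi\geq\Theta\}|+\epsilon\Big\}.
\end{equation}
This is clear if Lemma \ref{lem:step} applies to $\pi$. Otherwise, multiply $\pi$ by a constant in $(0,1)$ on the set $\{\pi<\Theta\}$, and call the result $\tilde\pi$. By continuity, we can choose the constant so that the integral of $\varphi(\tilde\pi)$ over this set is exactly $\epsilon$. Since $\tilde\pi\leq\pi$ and $\Theta\geq T$, Lemma \ref{lem:step} gives
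\[
\int\varphi(P^*\pi)\geq\int\varphi(P^*\tilde\pi)\geq\int\varphi(\tilde\pi)=\Phi\,|\{\pi\geq\Theta\}|+\epsilon .
\]

Let $R=2\Theta/\epsilon$, and define $F_j(\pi)=\int\varphi(R^j\pi)$ for integers $j\geq 0$. Wherever $R^j\pi<\Theta$, we have $\varphi(R^{j-1}\pi)\leq\epsilon/2$. Therefore
\[
F_{j-1}(\pi)\leq\Phi\,|\{R^j\pi\geq\Theta\}|+\epsilon/2 .
\]
Applying \eqref{eq:min} to $R^j\pi$, we obtain
\[
F_j(P^*\pi)\geq\min\{F_j(\pi),\ F_{j-1}(\pi)+\epsilon/2\},\qquad j\geq 1 .
\]
It follows that the family of inequalities
\begin{equation}\label{eq:invariant}
F_j(\pi)\geq\min\{\Phi,\ j\epsilon/2\},\qquad j=0,1,2,\dots,
\end{equation}
is preserved by the adjoint of every admissible operator. It holds for $\pi=\one$, because $R\geq T$. It therefore holds for $\pi=P_0^*\cdots P_t^*\one$.

For $J=\lceil 2\Phi/\epsilon\rceil$, \eqref{eq:invariant} gives $F_J(\pi)\geq\Phi$. As $\varphi\leq\Phi$, this forces $R^J\pi\geq T$ almost everywhere, so we can take $c=R^{-J}$. Finally, $J=\lceil 48M\gamma^{-7}\rceil$ and $R=288\,\gamma^{-11}TM^2$, where $T$ depends only on $\gamma$.
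\end{IEEEproof}

An exponential dependence on $M$ cannot be avoided. Consider the chain on $\{1,\dots,n\}$ that moves up with probability $1/2$ and down with probability $1/4$ when these moves are possible, and stays put otherwise. It is $(n,1/4)$-admissible, and the influence of agent 1 tends to $n/(2^n-1)$.

\subsection{Total interaction}

We measure the interaction at time $t$ by
\[
E_t=\iint p_t(\alpha,\beta)\,|x_t(\alpha)-x_t(\beta)|\,d\alpha\,d\beta .
\]
Note that $\|x_{t+1}-x_t\|_1\leq E_t$. A quadratic Lyapunov function would only show that the increments are square summable, which leaves room for a slow drift. We prove that $E_t$ itself is summable.

\begin{thm}\label{thm:total}
There is a constant $K=K(M,\gamma)$ such that, for every sequence of $(M,\gamma)$-admissible operators and every $x_0:I\to[0,1]$,
\[
\sum_{t=0}^\infty E_t\leq K .
\]
One can take $\ln K\leq C'_\gamma M\ln(2M)$, where $C'_\gamma$ depends only on $\gamma$.
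\end{thm}

It is easier to compare the new opinion of an agent with the old opinions that it averages. For a stochastic operator $P$ and functions $x,y:I\to[0,1]$, let
\[
D_P(x,y)=\int s\,|x-y|+\iint p(\alpha,\beta)\,|x(\beta)-y(\alpha)|\,d\alpha\,d\beta .
\]

\begin{lem}\label{lem:D}
If $P$ is admissible, then $\|x-y\|_1\leq 3M\gamma^{-2}D_P(x,y)$ for all $x,y:I\to[0,1]$.
\end{lem}
\begin{IEEEproof}
Case (a) is immediate from $s\geq\gamma$, so consider case (b). Both sides are integrals over $\theta\in[0,1]$ of the same expressions for $\one_{\{x>\theta\}}$ and $\one_{\{y>\theta\}}$. We may thus assume that $x$ and $y$ take values in $\{0,1\}$. Write $D=D_P(x,y)$, $S_1=\{x>y\}$, $S_2=\{x<y\}$, and $S=S_1\cup S_2$.

If $\alpha$ and $\beta$ lie in the same $S_i$, then $x(\beta)\neq y(\alpha)$. By \eqref{eq:aper}, $D\geq\gamma(|S_1|^2+|S_2|^2)\geq\gamma|S|^2/2$. If $\alpha\in S$ and $\beta\notin S$, then $x(\beta)\neq y(\alpha)$ or $x(\alpha)\neq y(\beta)$. One of the pairs $(\alpha,\beta)$ and $(\beta,\alpha)$ therefore contributes to $D$, and type-symmetry gives $D\geq\gamma Q(S,S^c)$. Hence
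\[
\gamma|S|\leq Q(S,I)\leq M|S|^2+Q(S,S^c)\leq(2M+1)D/\gamma .
\]
Since $\|x-y\|_1=|S|$, the result follows.
\end{IEEEproof}

To prove Theorem \ref{thm:total}, we place finitely many moving barriers in $[0,1]$, with few agents between any two consecutive ones. The total attraction across the barriers is finite. An agent lying strictly between two barriers is heard by many agents beyond them, so the distances from the agents to the barriers are summable too.

\begin{IEEEproof}[Proof of Theorem \ref{thm:total}]
Fix a horizon $\tau$. All sums over $t$ below run from $0$ to $\tau-1$, and our bounds will not depend on $\tau$. Let $\pi_\tau=\one$ and $\pi_t=P_t^*\pi_{t+1}$. Each $\pi_t$ is a probability density, and $\pi_t\geq c$ by Theorem \ref{thm:influence}.

\emph{Step 1: Lyapunov functions.} For $v\in[0,1]$, define
\[
U_t(v)=\ip{\pi_t}{(v-x_t)_+},\qquad
g_t(\alpha,v)=\min\big\{(P_t(v-x_t)_+)(\alpha),\ (P_t(x_t-v)_+)(\alpha)\big\}.
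\]
Both are 1-Lipschitz in $v$, with $0\leq U_t\leq 1$ and $g_t(\alpha,0)=g_t(\alpha,1)=0$. The first term of the minimum exceeds the second by $v-x_{t+1}(\alpha)$. So $g_t$ equals the first term if $v\leq x_{t+1}(\alpha)$, and the second if $v\geq x_{t+1}(\alpha)$. In either case $g_t(\cdot,v)=P_t(v-x_t)_+-(v-x_{t+1})_+$, and thus
\begin{equation}\label{eq:lyap}
U_t(v)-U_{t+1}(v)=\ip{\pi_{t+1}}{g_t(\cdot,v)}\geq c\int g_t(\alpha,v)\,d\alpha\geq 0 .
\end{equation}

\emph{Step 2: Barriers.} Let $q_t:(0,1)\to[0,1]$ be the nondecreasing quantile function of $x_t$ under the measure $\pi_t(\alpha)\,d\alpha$. Then $U_t(v)=\int_0^1(v-q_t)_+$, and consequently
\[
\ell_t(w):=\int_0^w q_t=\max_{v\in[0,1]}\big(wv-U_t(v)\big),\qquad w\in[0,1].
\]
By \eqref{eq:lyap}, $\ell_t(w)$ is nondecreasing in $t$. It also lies in $[0,1]$. Let $k=\lceil 4M/(c\gamma^2)\rceil$, and define
\[
b_{j,t}=k\Big(\ell_t\big(\tfrac jk\big)-\ell_t\big(\tfrac{j-1}k\big)\Big),\qquad
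\Gamma_t=\{0,b_{1,t},\dots,b_{k,t},1\}.
\]
By monotonicity, $\sum_t|b_{j,t+1}-b_{j,t}|\leq 2k$ for each $j$. The quantity $\rho_t=\sum_j|b_{j,t+1}-b_{j,t}|$ thus satisfies $\sum_t\rho_t\leq 2k^2$.

The barrier $b_{j,t}$ is the mean of $q_t$ on $((j-1)/k,j/k)$. Hence $q_t(w)>b_{j,t}$ implies $w>(j-1)/k$, and $q_t(w)<b_{j,t}$ implies $w<j/k$. If an open interval $(a,b)\subset[0,1]$ contains no point of $\Gamma_t$, then $q_t$ lies in it on a set of measure at most $2/k$. Since $\pi_t\geq c$,
\begin{equation}\label{eq:few}
|\{a<x_t<b\}|\leq\frac{2}{ck}\leq\frac{\gamma^2}{2M}.
\end{equation}

Let
\[
e_t=\sum_{v\in\Gamma_t\cup\Gamma_{t+1}}\int g_t(\alpha,v)\,d\alpha .
\]
For both $v=b_{j,t}$ and $v=b_{j,t+1}$, the Lipschitz property gives
\[
U_t(v)-U_{t+1}(v)\leq U_t(b_{j,t})-U_{t+1}(b_{j,t+1})+|b_{j,t+1}-b_{j,t}| .
\]
The sum over $t$ of the right-hand side is at most $1+2k\leq 3k$. Using \eqref{eq:lyap}, we get
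\begin{equation}\label{eq:e}
\sum_t e_t\leq 6k^2/c .
\end{equation}

\emph{Step 3: Distance to the barriers.} Let $Z_t=\int\dist(x_t(\beta),\Gamma_t)\,d\beta$. We claim that
\begin{equation}\label{eq:Z}
Z_t\leq 4\gamma^{-2}e_t+\rho_t,\qquad t<\tau .
\end{equation}
Let $f(\beta)=\dist(x_t(\beta),\Gamma_t\cup\Gamma_{t+1})$, so that $Z_t\leq\int f+\rho_t$. Take two consecutive points $a<b$ of $\Gamma_t\cup\Gamma_{t+1}$, and set $X=\{a<x_t<b\}$ and $Y=\{a<x_{t+1}<b\}$. If $x_{t+1}(\alpha)\leq a$, then
\[
g_t(\alpha,a)=(P_t(x_t-a)_+)(\alpha)\geq\int_X p_t(\alpha,\beta)f(\beta)\,d\beta .
\]
If $x_{t+1}(\alpha)\geq b$, then $g_t(\alpha,b)=(P_t(b-x_t)_+)(\alpha)$ obeys the same bound. By Proposition \ref{prop:basic} and by \eqref{eq:few} at time $t+1$, we have $\int_{Y^c}p_t(\alpha,\beta)\,d\alpha\geq\gamma^2-M|Y|\geq\gamma^2/2$. Integrating over $\alpha\in Y^c$ therefore gives
\[
\frac{\gamma^2}{2}\int_X f\leq\int\big(g_t(\alpha,a)+g_t(\alpha,b)\big)\,d\alpha .
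\]
We sum over all pairs of consecutive points. Since $f$ vanishes outside the corresponding sets $X$, we obtain $\int f\leq 4\gamma^{-2}e_t$, and \eqref{eq:Z} follows.

\emph{Step 4: Conclusion.} The mean absolute deviation of a random variable is twice the mean of its positive deviation. Thus
\[
D_t:=D_{P_t}(x_t,x_{t+1})=2\int g_t(\alpha,x_{t+1}(\alpha))\,d\alpha .
\]
Replacing $x_{t+1}(\alpha)$ by a nearest point of $\Gamma_{t+1}$, and using the Lipschitz property, we find $D_t\leq 2e_t+2Z_{t+1}$. From \eqref{eq:e}, \eqref{eq:Z} and $Z_\tau\leq 1$,
\[
\sum_t D_t\leq\frac{12k^2}{c}+\frac{48k^2}{c\gamma^2}+4k^2+2\leq\frac{66k^2}{c\gamma^2}.
\]
By the triangle inequality and Lemma \ref{lem:D}, $E_t\leq D_t+\|x_t-x_{t+1}\|_1\leq 4M\gamma^{-2}D_t$. The theorem holds with $K=264Mk^2/(c\gamma^4)$.
\end{IEEEproof}

\subsection{Convergence to clusters}

We can now prove our main result.

\begin{thm}\label{thm:main}
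Let $P_0,P_1,\dots$ be $(M,\gamma)$-admissible. There exist a partition of $I$ into $m\leq M$ sets $I_1,\dots,I_m$, each of measure at least $1/M$, and bounded probability densities $w_1,\dots,w_m$, such that for every bounded $x_0$,
\[
\lim_{t\to\infty}x_t(\alpha)=\ip{w_i}{x_0}\quad\text{for almost every }\alpha\in I_i .
\]
Moreover, $P_t\cdots P_0$ converges to $\Pi=\sum_i\one_{I_i}\ip{w_i}{\cdot}$ in the operator norm of $L^2(I)$.
\end{thm}
\begin{IEEEproof}
Let $x_0$ be bounded. After rescaling, Theorem \ref{thm:total} gives $\sum_t\|x_{t+1}-x_t\|_1\leq\sum_tE_t<\infty$. So $x_t$ converges, almost everywhere and in $L^1$, to a function $x_\infty=:\Pi x_0$. Also, $\int p_t(\alpha,\beta)|x_t(\alpha)-x_t(\beta)|\,d\beta\to 0$ for almost every $\alpha$. Using \eqref{eq:bound}, we deduce that for almost every $\alpha$,
\[
\int\frac{p_t(\alpha,\beta)}{r_t(\alpha)}\,|x_\infty(\alpha)-x_\infty(\beta)|\,d\beta\longrightarrow 0 .
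\]
Now $p_t(\alpha,\cdot)/r_t(\alpha)$ is a probability density bounded by $M$. It follows that $|\{\beta:|x_\infty(\beta)-x_\infty(\alpha)|<\eta\}|\geq 1/M$ for every $\eta>0$. Letting $\eta\to 0$, we see that $x_\infty$ takes at most $M$ values, each on a set of measure at least $1/M$.

Choose a bounded $\bar x$ for which $\Pi\bar x$ takes the largest possible number $m$ of values, and let $I_1,\dots,I_m$ be the level sets of $\Pi\bar x$. For every bounded $x$, the function $\Pi x$ is constant on each $I_i$. Otherwise $\Pi(\bar x+\eta x)$ would take more than $m$ values for small $\eta>0$. The value of $\Pi x$ on $I_i$ is a positive linear functional of $x$, equal to 1 at $x=\one$. It is continuous on $L^1$, because Theorem \ref{thm:influence} gives $\|\Pi x\|_1\leq(M/\gamma)\|x\|_1$. It is thus represented by a bounded probability density $w_i$.

It remains to prove convergence in norm. Write $P_{t:\tau}=P_{t-1}\cdots P_\tau$. By Jensen's inequality and Theorem \ref{thm:influence}, $\|P_{t:\tau}x\|_2^2\leq\int P_{t:\tau}(x^2)\leq(M/\gamma)\|x\|_2^2$. Since bounded functions are dense in $L^2$, the first part of the proof shows that $P_{t:\tau}$ converges strongly as $t\to\infty$, for each fixed $\tau$. Next, $P_{\tau:0}$ is the sum of the multiplication by $s_0\cdots s_{\tau-1}\leq(1-\gamma)^\tau$ and of an integral operator $A_\tau$ with bounded kernel. The operator $A_\tau$ is compact, so $P_{t:\tau}A_\tau$ converges in norm as $t\to\infty$. Finally,
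\[
\|P_{t:0}-P_{t:\tau}A_\tau\|\leq\sqrt{M/\gamma}\,(1-\gamma)^\tau\quad\text{for all }t\geq\tau .
\]
As $\tau$ is arbitrary, $(P_{t:0})$ is a Cauchy sequence in norm, and its limit is $\Pi$.
\end{IEEEproof}

For integer $M$, the bound on the number of clusters is attained by averaging separately on $M$ sets of equal measure.

\section{Equal-neighbor models}\label{sec:krause}

\subsection{Degrees bounded away from zero}

Let $\chi_t:I^2\to\{0,1\}$ be symmetric, and let $d_t(\alpha)=\int\chi_t(\alpha,\beta)\,d\beta$ be the degree of $\alpha$. For a fixed $\sigma\in[0,1)$, the equal-neighbor model is
\begin{equation}\label{eq:en}
x_{t+1}(\alpha)=\sigma x_t(\alpha)+\frac{1-\sigma}{d_t(\alpha)}\int\chi_t(\alpha,\beta)x_t(\beta)\,d\beta .
\end{equation}
We call $\chi_t$ a \emph{proximity graph} if there are positions $y_t:I\to\mathbb{R}^q$ such that $\chi_t(\alpha,\beta)=1$ exactly when $\|y_t(\alpha)-y_t(\beta)\|<1$. The dimension $q$ and the norm are fixed but arbitrary. Krause's model corresponds to $\sigma=0$ and $y_t=x_t$. In the linearized Vicsek model \cite{JLM}, $y_t$ is a location and $x_t$ is a heading.

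\begin{cor}\label{cor:en}
Suppose that $d_t\geq\delta>0$ for all $t$. Suppose also that $\sigma>0$, or that every $\chi_t$ is a proximity graph. Then the conclusions of Theorem \ref{thm:main} hold for \eqref{eq:en}, with $M=1/\delta$.
\end{cor}
\begin{IEEEproof}
We have $r_t=1-\sigma$ and $r_t\chi_t\leq p_t\leq r_t\chi_t/\delta$. Hence $p_t\leq r_t/\delta$ and $p_t(\alpha,\beta)\geq\delta p_t(\beta,\alpha)$. If $\sigma>0$, the operators are admissible, in case (a), with $\gamma=\min\{\sigma,1-\sigma,\delta\}$.

Suppose that $\sigma=0$. Take a maximal family of agents whose positions are at least 2 apart. Their neighborhoods are disjoint, so there are at most $1/\delta$ of them. Every position lies within distance 2 of one of theirs. By the usual volume argument, a ball of radius 2 is covered by $9^q$ open balls of radius $1/2$. Thus $I$ can be partitioned into at most $9^q/\delta$ sets $C_i$ with $\chi_t=1$ on each $C_i\times C_i$. By the Cauchy--Schwarz inequality,
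\[
\ip{\one_S}{P_t\one_S}\geq\sum_i|S\cap C_i|^2\geq 9^{-q}\delta\,|S|^2 .
\]
So the operators are admissible, in case (b), with $\gamma=9^{-q}\delta$.
\end{IEEEproof}

The corollary holds for every such sequence of graphs. It therefore applies when the graphs depend on the opinions, and it applies to vector opinions one coordinate at a time. In particular, a bounded trajectory of Krause's model converges, in any dimension and for any norm, if its degrees stay bounded away from zero.

\subsection{Vanishing degrees}

One might hope that the special form of Krause's operators on the line makes the bound on the degrees unnecessary. We now show that it does not. The construction moves agents from one cluster to the other in small batches. Each batch is diluted in many stages, and each stage reduces its effect on the receiving cluster by a factor $5/6$.

\begin{thm}\label{thm:sharp}
Let $I=[0,1]$ and $\sigma=0$, and let $(\delta_t)$ be a sequence in $(0,1/3]$ that tends to $0$. There exist nondecreasing step functions $y_t:I\to[0,3]$ whose proximity graphs have the following properties. The degrees satisfy $d_t\geq\delta_t$, and the operators in \eqref{eq:en} satisfy condition (b) of Definition \ref{def:adm} with $\gamma=1/5$. For $x_0=\one_{[1/3,1]}$, the opinion $x_t(\alpha)$ diverges for almost every $\alpha\in(1/3,2/3)$, and the distribution of $x_t$ has no weak limit.
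\end{thm}
\begin{IEEEproof}
Say that $x$ is \emph{split at} $\theta\in[1/3,2/3]$ if it equals $a$ on $[0,\theta)$ and $b$ on $[\theta,1]$, where $0\leq a\leq b\leq 1$. The positions $y=3\cdot\one_{[\theta,1]}$ define the \emph{idle step at} $\theta$. It averages each of the two intervals separately, and its degrees are at least $1/3$.

Fix an integer $k\geq 1$, and let $\mu=3^{-k-1}$. Suppose that $x$ is split at $\theta$, and that $\theta'=\theta+\mu\leq 2/3$. For $j=0,\dots,k-1$ in turn, let $h=3^j\mu$, and let $y$ take the values $0,\ 1,\ 3/2,\ 2,\ 3$ on the five intervals
\[
[0,\theta'-3h),\quad[\theta'-3h,\theta'-2h),\quad[\theta'-2h,\theta'-h),\quad[\theta'-h,\theta'),\quad[\theta',1].
\]
Each interval is connected to itself, and the third is connected to the second and the fourth. There are no other connections. Since $3h\leq 1/3\leq\theta$, all degrees are at least $\mu$. The degrees of two neighbors differ by a factor of at most $3/2$, and $\ip{\one_S}{P\one_S}\geq|S|^2/5$ as in the preceding proof. So (b) holds with $\gamma=1/5$, as it does for the idle steps.

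We claim that before step $j$ we have $x=a$ on $[0,\theta'-h)$ and $x=b$ on $[\theta',1]$, and that the excess $\xi=\int_0^{\theta'}(x-a)$ equals $(5/6)^j\mu(b-a)$. This is true for $j=0$. The step leaves the first and last intervals unchanged. It gives $x-a$ the values $0$, $\xi/(3h)$ and $\xi/(2h)$ on the three middle intervals. The new excess is thus $5\xi/6$, which proves the claim.

After these $k$ steps, we perform the idle step at $\theta'$. The result is split at $\theta'$, the value $b$ is unchanged, and $a$ has increased by at most $3\mu(5/6)^k$. Repeating this procedure $3^k$ times moves the split from $1/3$ to $2/3$, and increases $a$ by at most $(5/6)^k$. The mirror image of the construction moves the split back to $1/3$, and decreases $b$ by at most $(5/6)^k$.

We carry out these round trips for $k=20,21,\dots$. Before each one, we insert idle steps until all the remaining $\delta_t$ are at most $3^{-k-1}$. Since $\sum_{k\geq 20}(5/6)^k<1/4$, we always have $a\leq 1/4$ and $b\geq 3/4$. The agents in $(1/3,2/3)$ hold each of these two values infinitely often. The measure of the agents holding the value $a$ is infinitely often $1/3$ and infinitely often $2/3$, with all other agents at $b$.
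\end{IEEEproof}

Corollary \ref{cor:en} and Theorem \ref{thm:sharp} give an exact criterion. Let $(\delta_t)$ be nonincreasing in $(0,1/3]$. The condition $d_t\geq\delta_t$ guarantees convergence for all sequences of proximity graphs on $I=[0,1]$, with $\sigma=0$, if and only if $\lim_t\delta_t>0$. Theorem \ref{thm:sharp} also shows that the kernel bound cannot be removed from Theorem \ref{thm:main}. It does not produce a divergent trajectory of Krause's model, since $y_t\neq x_t$.

\section{Relation with the discrete-agent and continuous-time models}\label{sec:rel}

\subsection{Finitely many agents}

Let $G_0,G_1,\dots$ be undirected graphs on $n$ nodes, possibly with self-loops, and let $N_i(t)$ be the set of neighbors of $i$ in $G_t$. The sequence is \emph{$B$-connected} if the union of $G_{kB},\dots,G_{(k+1)B-1}$ is connected for every $k$. Consider the lazy iteration
\begin{equation}\label{eq:lazy}
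x_i(t+1)=\frac12x_i(t)+\frac{1}{2\,\#N_i(t)}\sum_{j\in N_i(t)}x_j(t),
\end{equation}
and let $\omega(t)=\max_ix_i(t)-\min_ix_i(t)$. If every node always has at least $\delta n$ neighbors, the corresponding operators are admissible with parameters depending only on $\delta$. By Theorem \ref{thm:influence}, a lazy random walk on these graphs that starts from the uniform distribution then stays within constant factors of it forever. Theorem \ref{thm:total} yields the convergence time.

\begin{cor}\label{cor:time}
For every $\delta>0$ there is a constant $C_\delta$ with the following property. If the graphs are $B$-connected and have minimum degree at least $\delta n$, then \eqref{eq:lazy} satisfies $\omega(t)\leq 2^{-l}\omega(0)$ for all integers $l\geq 0$ and $t\geq C_\delta Bn^2l$.
\end{cor}
\begin{IEEEproof}
Let
\[
V_k=\sum_{t=kB}^{(k+1)B-1}\ \sum_i\sum_{j\in N_i(t)}|x_i(t)-x_j(t)| .
\]
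The kernel is at least $1/2$ on every edge, so Theorem \ref{thm:total} gives $\sum_kV_k\leq 2Kn^2\omega(0)$.

The distances traveled by all agents during the $k$th window add up to at most $V_k/2$. In the union of the graphs of this window, join a lowest and a highest agent at time $kB$ by a simple path. For each edge of the path, choose a time in the window at which it is present. The opinion differences along the edges at these times add up to at most $V_k/2$. Each agent belongs to at most two edges of the path, so $\omega(kB)\leq V_k/2+2\cdot V_k/2$. Hence $\sum_k\omega(kB)\leq 3Kn^2\omega(0)$. Since $\omega$ is nonincreasing, it is halved after $\lceil 6Kn^2\rceil$ windows. We then repeat the argument.
\end{IEEEproof}

For $\delta\leq 1/2$, the order $Bn^2$ is optimal. Take two cliques of $n/2$ nodes with self-loops, holding the opinions 0 and 1, and join them by a single edge once every $B$ steps. The mean of each clique changes by at most $2/n^2$ per window.

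\subsection{Continuous time}

We finally consider the continuum model discussed in \cite{HT,HO},
\begin{equation}\label{eq:ct}
\dot x_t(\alpha)=\int a_t(\alpha,\beta)\big(x_t(\beta)-x_t(\alpha)\big)\,d\beta ,
\end{equation}
where $a_t(\alpha,\beta)\in[0,1]$ is jointly measurable. The equation is understood in integral form, and it has a unique bounded solution for each bounded $x_0$. The next result is proved in Appendix \ref{app:ct}.

\begin{cor}\label{cor:ct}
Suppose that there are $\delta>0$ and $\gamma\in(0,1]$ such that $\int a_t(\alpha,\beta)\,d\beta\geq\delta$ and $\int_S\int_{S^c}a_t\geq\gamma\int_{S^c}\int_Sa_t$ for all $t$, $\alpha$ and $S$. Then every bounded solution of \eqref{eq:ct} satisfies $\int_0^\infty\|\dot x_t\|_1\,dt<\infty$, and converges almost everywhere to a function taking finitely many values.
\end{cor}

\section{Conclusions and open questions}\label{sec:concl}

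We have extended the convergence theorem for cut-balanced stochastic matrices to stochastic operators, under the assumptions of Definition \ref{def:adm}. The finiteness of the population turns out not to be essential. It is enough that each agent spread its attention over a fixed fraction of the population, and this fraction then controls the influence of each agent, the total interaction, and the number of clusters. Theorem \ref{thm:sharp} shows that the fraction cannot be allowed to vanish.

Several questions remain. For fixed $\gamma\leq 1/4$, the best value of $\ln(1/c)$ in Theorem \ref{thm:influence} has order between $M$ and $M\ln M$, and we do not know whether the logarithm is needed. It would also be interesting to prove Theorem \ref{thm:total} with the opinion differences raised to a power smaller than 1, as is done for finitely many agents in \cite{Chazelle}.

Finally, when the degrees vanish, any convergence proof for Krause's model must use the relation between the graph and the opinions. For the Euclidean norm, this relation provides a potential function like the one in \cite{BHT}. For other norms, we do not know whether the continuum model can sustain a transfer of agents like the one in Theorem \ref{thm:sharp}.

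\appendices

\section{Proof of Lemma \ref{lem:step}}\label{app:step}

Write $\pi'=P^*\pi$ and $H=\{\pi\geq\Theta\}$. We partition $I$ into
\[
N=\{\pi'<T\},\qquad W=\{\pi'\geq T,\ \pi\geq\Lambda\},\qquad G=\{\pi'\geq T,\ \pi<\Lambda\}.
\]
On $W\cup G$ we have $\varphi(\pi')=\Phi\geq\varphi(\pi)$. On $G$ we also have $\varphi(\pi)\leq 1+\kappa\ln\Lambda\leq 1+\kappa\sqrt\Lambda<2$. Since $\Phi-2\geq\gamma^{-2}+1$, it suffices to prove that
\begin{equation}\label{eq:goal}
\int_N\big(\varphi(\pi')-\varphi(\pi)\big)\geq-(\gamma^{-2}+1)\,|G| .
\end{equation}

We only keep track of a part $z$ of the wealth $\pi$. Let $\lambda=1/\gamma$ if $P$ satisfies (a), and $\lambda=3\gamma^{-3}$ otherwise. Below, ``case (b)'' refers to this second situation. Define
\[
z=\min\{\pi,\lambda\}\ \text{ on }N,\qquad z=\lambda/\gamma\ \text{ on }W,\qquad z=0\ \text{ on }G,
\]
and let $u(\beta)=\int z(\alpha)p(\alpha,\beta)\,d\alpha$. In both cases $z\leq\min\{\pi,\Lambda\}$. In particular, $\pi'\geq s\pi+u$.

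\emph{Step 1: The tracked inflows are small.} We claim that
\begin{equation}\label{eq:small}
u(\beta)\leq\frac\gamma2\ \text{ for }\beta\in N,\qquad
\int_Nz(\alpha)p(\alpha,\beta)\,d\alpha\leq\frac\gamma2\ \text{ for }\beta\in I .
\end{equation}
Since $\min\{\pi,\Lambda\}\leq\Lambda\varphi(\pi)$, the hypothesis of the lemma gives $\int_{H^c}z\leq\Lambda\epsilon$. For $\beta\in N$ we have $\Theta\int_Hp(\alpha,\beta)\,d\alpha\leq\pi'(\beta)<T$. Therefore
\[
u(\beta)\leq M\Lambda\epsilon+\Lambda T/\Theta\leq 2M\Lambda\epsilon=\gamma/2 .
\]
Next, let $S=H\cap N$. By Proposition \ref{prop:basic},
\[
T|S|\geq\ip{\pi'}{\one_S}=\ip{\pi}{P\one_S}\geq\Theta\ip{\one_S}{P\one_S}\geq\Theta\gamma|S|^2,
\]
so that $|S|\leq T/(\gamma\Theta)=\epsilon$. Hence $\int_Nz\leq 2\Lambda\epsilon$, and the second bound in \eqref{eq:small} follows from $p\leq M$.

\emph{Step 2: A pointwise inequality.} We claim that
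\begin{equation}\label{eq:point}
\varphi(\pi)-\varphi(\pi')\leq rz-u\quad\text{on }N .
\end{equation}
Fix a point of $N$, and let $y=s\pi+u$. Since $y\leq\pi'$, it is enough to bound $\varphi(\pi)-\varphi(y)$. There are three possibilities.

If $\pi\leq\lambda$ and $y\leq 1$, then $\varphi(\pi)-\varphi(y)\leq\pi-y=rz-u$.

If $\pi\leq\lambda$ and $y>1$, then $\pi>1$, because $y\leq(1-\gamma)\pi+\gamma/2$. Thus
\[
\varphi(\pi)-\varphi(y)\leq\kappa\ln\pi\leq\gamma\pi/2\leq\gamma\pi-\gamma/2\leq rz-u .
\]

If $\pi>\lambda$, then $rz-u\geq\gamma\lambda-\gamma/2$. In case (a) we have $y\geq\gamma\pi>1$, and so
\[
\varphi(\pi)-\varphi(y)\leq\kappa\ln(1/\gamma)\leq\gamma/2\leq\gamma\lambda-\gamma/2 .
\]
In case (b), $\varphi(\pi)\leq\Phi\leq 3\gamma^{-2}-\gamma/2=\gamma\lambda-\gamma/2$. This proves \eqref{eq:point}.

\emph{Step 3: Balance.} We integrate \eqref{eq:point} over $N$. The transfers from $N$ to $N$ appear in both $\int_Nu$ and $\int_Nrz$, and cancel. We are left with
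\begin{align*}
\int_N\big(\varphi(\pi')-\varphi(\pi)\big)
&\geq\frac\lambda\gamma\,Q(W,N)-\int_{\alpha\in N}\int_{\beta\in W\cup G}z(\alpha)p(\alpha,\beta)\,d\beta\,d\alpha\\
&\geq\frac\lambda\gamma\big(Q(W,N)-\gamma\,Q(N,W)\big)-\frac\gamma2|G|,
\end{align*}
where we used \eqref{eq:small} for $\beta\in G$. In case (b), the expression in parentheses is nonnegative by type-symmetry. In case (a), cut-balance gives
\[
\gamma\,Q(N,W)\leq\gamma\,Q(N,N^c)\leq Q(N^c,N)\leq Q(W,N)+|G| .
\]
The expression in parentheses is then at least $-|G|$, and $\lambda/\gamma=\gamma^{-2}$. In both cases we obtain \eqref{eq:goal}. \hfill$\blacksquare$

\section{Proof of Corollary \ref{cor:ct}}\label{app:ct}

Let $d_t(\alpha)=\int a_t(\alpha,\beta)\,d\beta\in[\delta,1]$, and let $A_t$ be the stochastic operator with self-weight $1-d_t$ and kernel $a_t$. Equation \eqref{eq:ct} reads $\dot x_t=A_tx_t-x_t$. For each integer $n\geq 0$ we thus have $x_{n+1}=P_nx_n$, where
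\[
P_n=e^{-1}\sum_{k\geq 0}\ \int_{n<t_1<\dots<t_k<n+1}A_{t_k}\cdots A_{t_1}\,dt_1\cdots dt_k .
\]
This is a stochastic operator with self-weight $\exp(-\int_n^{n+1}d_t\,dt)\in[e^{-1},e^{-\delta}]$. By induction, the kernel of a product of $k$ operators $A_t$ is at most $k$. Keeping only the term $k=1$ for the lower bound, we get
\begin{equation}\label{eq:pn}
e^{-1}\int_n^{n+1}a_t\,dt\leq p_n\leq 1 .
\end{equation}

To check cut-balance, fix $S$, and consider the solution $\tilde x_t$ that equals $\one_{S^c}$ at time $n$. It takes values in $[0,1]$, so $f(t)=\int_S\tilde x_t$ satisfies $f(n)=0$ and $f'\leq f+\int_S\int_{S^c}a_t$. By Gronwall's inequality,
\[
\int_S\int_{S^c}p_n=f(n+1)\leq e\int_n^{n+1}\Big(\int_S\int_{S^c}a_t\Big)dt .
\]
Together with \eqref{eq:pn}, this shows that $P_n$ is cut-balanced with constant $\gamma/e^2$. It is therefore admissible, in case (a), with parameters $1/(1-e^{-\delta})$ and $\min\{\gamma/e^2,\,1-e^{-\delta}\}$. Theorems \ref{thm:total} and \ref{thm:main} now apply to the sequence $(x_n)$.

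Finally, for $t\in[n,n+1]$, let $v(t)=\int_n^t\|\dot x_u\|_1\,du$. Since $\|x_t-x_n\|_1\leq v(t)$,
\[
v'(t)\leq\iint a_t(\alpha,\beta)\,|x_n(\alpha)-x_n(\beta)|\,d\alpha\,d\beta+2v(t).
\]
Gronwall's inequality and \eqref{eq:pn} give $v(n+1)\leq e^3E_n$. Hence $\int_0^\infty\|\dot x_t\|_1\,dt<\infty$. So $x_t$ converges almost everywhere, and its limit is that of the sequence $(x_n)$. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{AKL} C. Avin, M. Kouck\'y, and Z. Lotker, ``How to explore a fast-changing world,'' in \emph{Proc. ICALP}, 2008.

\bibitem{BHOT} V. D. Blondel, J. M. Hendrickx, A. Olshevsky, and J. N. Tsitsiklis, ``Convergence in multiagent coordination, consensus, and flocking,'' in \emph{Proc. 44th IEEE Conf. Decision and Control}, 2005.

\bibitem{BHT} V. D. Blondel, J. M. Hendrickx, and J. N. Tsitsiklis, ``On Krause's multi-agent consensus model with state-dependent connectivity,'' \emph{IEEE Trans. Automat. Control}, vol.~54, pp.~2586--2597, 2009. Extended version: arXiv:0807.2028.

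\bibitem{BHT2} V. D. Blondel, J. M. Hendrickx, and J. N. Tsitsiklis, ``Continuous-time average-preserving opinion dynamics with opinion-dependent communications,'' \emph{SIAM J. Control Optim.}, vol.~48, 2010. arXiv:0907.4662.

\bibitem{BPS} B. Bonnet, N. Pouradier Duteil, and M. Sigalotti, ``Consensus formation in first-order graphon models with time-varying topologies,'' arXiv:2111.03900.

\bibitem{BST} L. Boudin, F. Salvarani, and E. Tr\'elat, ``Exponential convergence towards consensus for non-symmetric linear first-order systems in finite and infinite dimensions,'' \emph{SIAM J. Math. Anal.}, vol.~54, 2022.

\bibitem{CFT} C. Canuto, F. Fagnani, and P. Tilli, ``An Eulerian approach to the analysis of Krause's consensus models,'' \emph{SIAM J. Control Optim.}, vol.~50, 2012.

\bibitem{Chazelle} B. Chazelle, ``The total $s$-energy of a multiagent system,'' \emph{SIAM J. Control Optim.}, vol.~49, pp.~1680--1706, 2011.

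\bibitem{DeGroot} M. H. DeGroot, ``Reaching a consensus,'' \emph{J. Amer. Statist. Assoc.}, vol.~69, 1974.

\bibitem{HK} R. Hegselmann and U. Krause, ``Opinion dynamics and bounded confidence: models, analysis and simulation,'' \emph{J. Artif. Soc. Soc. Simul.}, vol.~5, no.~3, 2002.

\bibitem{HO} J. M. Hendrickx and A. Olshevsky, ``On symmetric continuum opinion dynamics,'' \emph{SIAM J. Control Optim.}, vol.~54, 2016. arXiv:1311.0355.

\bibitem{HT} J. M. Hendrickx and J. N. Tsitsiklis, ``Convergence of type-symmetric and cut-balanced consensus seeking systems,'' \emph{IEEE Trans. Automat. Control}, vol.~58, 2013. Extended version: arXiv:1102.2361.

\bibitem{JLM} A. Jadbabaie, J. Lin, and A. S. Morse, ``Coordination of groups of mobile autonomous agents using nearest neighbor rules,'' \emph{IEEE Trans. Automat. Control}, vol.~48, pp.~988--1001, 2003.

\bibitem{Lorenz} J. Lorenz, ``A stabilization theorem for dynamics of continuous opinions,'' \emph{Physica A}, vol.~355, 2005.

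\bibitem{Moreau} L. Moreau, ``Stability of multiagent systems with time-dependent communication links,'' \emph{IEEE Trans. Automat. Control}, vol.~50, 2005.

\bibitem{OT} A. Olshevsky and J. N. Tsitsiklis, ``Degree fluctuations and the convergence time of consensus algorithms,'' \emph{IEEE Trans. Automat. Control}, vol.~58, 2013. arXiv:1104.0454.

\bibitem{SCZ} L. Saloff-Coste and J. Z\'u\~niga, ``Merging and stability for time inhomogeneous finite Markov chains,'' arXiv:1004.2296.

\bibitem{SZ} T. Sauerwald and L. Zanetti, ``Random walks on dynamic graphs: mixing times, hitting times, and return probabilities,'' in \emph{Proc. ICALP}, 2019. arXiv:1903.01342.

\bibitem{Sonin} I. M. Sonin, ``The decomposition-separation theorem for finite nonhomogeneous Markov chains and related problems,'' in \emph{Markov Processes and Related Topics}, IMS Collections, vol.~4, 2008.

\bibitem{TN} B. Touri and A. Nedi\'c, ``Product of random stochastic matrices,'' \emph{IEEE Trans. Automat. Control}, vol.~59, 2014. arXiv:1110.1751.

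\bibitem{Vicsek} T. Vicsek, A. Czir\'ok, E. Ben-Jacob, I. Cohen, and O. Shochet, ``Novel type of phase transition in a system of self-driven particles,'' \emph{Phys. Rev. Lett.}, vol.~75, 1995.

\end{thebibliography}

\end{document}
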